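# Free boundaries of weighted energy-dissipation minimizers for the porous medium equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine where the minimizers of the dual weighted energy-dissipation (WED) functional of Akagi and Stefanelli are positive. We treat the porous medium equation $v_t=\Delta v^q$, $q>1$, in a smooth bounded domain, with zero Dirichlet data and a bounded initial datum $v_0\ge0$ such that $v_0^q\in H^1_0$. For each $\varepsilon\in(0,1]$ the positivity set of the minimizer is a cylinder $D_\varepsilon\times(0,T]$, so its free boundary never moves. As $\varepsilon\to0$, the set $D_\varepsilon$ converges to the positivity set of the solution at the final time $T$. Near each regular point of the final free boundary, $\partial D_\varepsilon$ lies within $O(\varepsilon)$ of the free boundary at the later time $T+\frac{\varepsilon}{q-1}\log\frac1\varepsilon$.

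**Key words.** porous medium equation, WED functional, causal limit, free boundary

**AMS subject classifications.** 35K65, 35R35, 35B25, 58E30

## 1. Introduction

The subject of this paper is the free boundary in the variational approximation of

$$v_t=\Delta v^q\ \text{ in }\Omega\times(0,\infty),\qquad v|_{\partial\Omega}=0,\qquad v(0)=v_0\ge0,\tag{1.1}$$

where $q>1$. Akagi and Stefanelli [1] obtain solutions of doubly nonlinear diffusion equations as limits of minimizers of dual WED functionals. For (1.1), one of their two model problems, the functional is

$$W_\varepsilon(w)=\int_0^Te^{-t/\varepsilon}\Big(\frac\varepsilon2\|w_t\|_{H^{-1}}^2+\frac1{q+1}\int_\Omega|w|^{q+1}dx\Big)dt,\qquad w(0)=v_0 .\tag{1.2}$$

Its minimizer $v_\varepsilon$ depends on the future, but converges to $v$ in $C([0,T];H^{-1}(\Omega))$. This is called the *causal limit*.

Solutions of (1.1) propagate with finite speed. We ask whether the minimizers have free boundaries too, and whether the causal limit holds for them.

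They do have free boundaries, but these never become causal. At every positive time, $v_\varepsilon$ is positive on one and the same set $D_\varepsilon$, which tends to the region occupied by $v$ at time $T$. Moreover, the minimizer overshoots this horizon. Near a regular point of the free boundary, $D_\varepsilon$ is the region occupied at time

$$T+\frac{\varepsilon}{q-1}\log\frac1\varepsilon+O(\varepsilon).$$

The coefficient depends on neither the dimension nor the data. The solution may have waiting times and singularities elsewhere, including at earlier times.

The logarithm is suggested by traveling waves. Put $k=1/(q-1)$. The Euler–Lagrange equation of (1.2) has exact solutions whose pressure $P=(k+1)w^{q-1}$ satisfies

$$P+k\varepsilon c^2\log P=c(ct-x_1).\tag{1.3}$$

The level $P=\varepsilon$ runs ahead of the front $x_1=ct$ by the time $k\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. We shall show that the terminal condition cuts the wave off at this level.

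The WED method goes back to Ilmanen [7] and Mielke and Ortiz [10]. Mielke and Stefanelli [11] treat gradient flows in Hilbert spaces, with an error bound of order $\varepsilon^{1/2}$. Among free boundary problems, Audrito and Sanz-Perela [4] handle semilinear equations of obstacle type through nondegeneracy estimates uniform in $\varepsilon$, and Paiano and Velichkov [12] construct solutions of the Stefan problem. At fixed $\varepsilon$, the closest results concern anisotropic elliptic equations. For these, Antontsev and Shmarev [2] prove localization of supports, and Vétois [15] proves strong maximum principles along distinguished directions. We know of no earlier description of $D_\varepsilon$ or of its asymptotics.

Section 2 states the results. Section 3 proves a two-sided Harnack inequality in time, whose lower half is an elliptic counterpart of the Bénilan–Crandall estimate [5]. Section 4 treats the causal limit and section 5 the logarithmic shift. Two consequences are drawn in section 6.

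## 2. Assumptions and main results

### 2.1. Preliminaries

Let $Q=\Omega\times(0,T)$ and $0<\varepsilon\le1$. We always assume the following.

**(A1)** $\Omega\subset\mathbb R^d$ is a smooth bounded domain, $q>1$, $0\le v_0\in L^\infty(\Omega)$, $v_0\not\equiv0$, and $v_0^q\in H_0^1(\Omega)$.

The functional (1.2) is strictly convex on $H^1(0,T;H^{-1}(\Omega))\cap L^{q+1}(Q)$ and has a unique minimizer $v_\varepsilon$; see [1]. We write

$$k=\frac1{q-1},\qquad u=v^q,\qquad \pi=(k+1)v^{1/k},$$

and define $u_\varepsilon,\pi_\varepsilon$ likewise.

We use these classical facts about (1.1); see [14]. The solution is bounded, smooth where positive, and Hölder continuous on $\overline\Omega\times[t_0,T]$ for $t_0>0$. It propagates with finite speed, $\|\nabla u(t)\|_{L^2}\le\|\nabla v_0^q\|_{L^2}$, and $t^kv$ is nondecreasing in $t$. Hence, with the *arrival time* $\tau(x)=\inf\{t>0:v(x,t)>0\}$,

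$$D(t):=\{v(\cdot,t)>0\}=\{\tau<t\},\qquad \operatorname{supp}v_0\subset\overline{D(t)} .$$

Set

$$\mathcal Lw=w_t-\varepsilon w_{tt}-\Delta w^q,\qquad \mathcal MP=P_t-\tfrac1kP\Delta P-|\nabla P|^2 .$$

The *density* associated with a pressure $P>0$ is $V=(P/(k+1))^k$. It satisfies

$$\mathcal LV=\frac{kV}P\Big(\mathcal MP-\varepsilon P_{tt}-\varepsilon(k-1)\frac{P_t^2}P\Big).\tag{2.1}$$

Positive constants $c,C$ are independent of $\varepsilon$ and may change at each occurrence.

### 2.2. Main results

**Theorem 2.1 (the free boundary is stationary).** *Assume (A1). Then $v_\varepsilon$ is nonnegative, bounded, and continuous on $\overline\Omega\times(0,T]$, and*

$$-\frac{2k}t\,v_\varepsilon\le\partial_tv_\varepsilon\le\frac{v_\varepsilon}{\varepsilon(1-e^{-t/\varepsilon})}\quad\text{a.e. in }Q.\tag{2.2}$$

*In particular, $\{v_\varepsilon>0\}=D_\varepsilon\times(0,T]$ for an open set $D_\varepsilon\subset\Omega$.*

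**Theorem 2.2 (limit of the positivity set).** *Assume (A1). As $\varepsilon\to0$, we have $\overline{D_\varepsilon}\to\overline{D(T)}$ in the Hausdorff distance, and every compact subset of $D(T)$ eventually lies in $D_\varepsilon$. If $\tau$ is continuous at $x\in D(T)$, then*

$$-\varepsilon\log v_\varepsilon(x,t)\to(\tau(x)-t)_+\qquad\text{for all }t\in(0,T].\tag{2.3}$$

Thus a single time slice of the minimizer encodes the later motion of the front. Our main result concerns a *regular point* $(x_*,T)$, with $x_*\in\Omega$, in the following sense.

**(A2)** Near $(x_*,T)$ we have $\pi=\rho_+$, where $\rho\in C^3$, $\rho(x_*,T)=0$, and $\nabla\rho(x_*,T)\neq0$.

**Theorem 2.3 (logarithmic shift).** *Assume (A1)–(A2) and set $T_\varepsilon=T+k\varepsilon\log(1/\varepsilon)$. There are a ball $B$ centered at $x_*$ and a constant $C$ such that, for small $\varepsilon$,*

$$D(T_\varepsilon-C\varepsilon)\cap B\ \subset\ D_\varepsilon\cap B\ \subset\ D(T_\varepsilon+C\varepsilon).$$

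## 3. Euler–Lagrange equation

In this section $\varepsilon$ is fixed and we prove Theorem 2.1.

### 3.1. Approximation

Choose $\phi_j\in C_c^\infty(\Omega)$ with $0\le\phi_j\le\|v_0\|_\infty^q$ and $\phi_j\to v_0^q$ in $H^1_0$, supported within distance $1/j$ of $\operatorname{supp}v_0$. Put $v_0^j=(\phi_j+j^{-q})^{1/q}$ and $M=\|v_0\|_\infty+1$. Consider

$$\mathcal Lv^j=0\text{ in }Q,\qquad v^j|_{\partial\Omega}=1/j,\qquad v^j(0)=v_0^j,\qquad v^j_t(T)=0 .$$

Multiplied by $e^{-t/\varepsilon}$, this is an elliptic equation in divergence form. Truncation of the coefficient $qv^{q-1}$, Schauder's fixed point theorem, and the maximum principle give a solution $v^j\in H^1(Q)$ with $1/j\le v^j\le M$.

Elliptic regularity [6], with even reflection across $t=T$, gives

$$v^j\in C^{0,\alpha}(\overline Q)\cap C^1(\overline\Omega\times(0,T])\cap C^\infty(\Omega\times(0,T]).$$

Scaled gradient estimates give $t|v_t^j|\le C_{j,\varepsilon}t^\alpha$.

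Let $u^j=(v^j)^q$ and

$$\xi^j(t)=\frac1\varepsilon\int_t^Te^{-(s-t)/\varepsilon}\big(u^j(s)-j^{-q}\big)ds .$$

Then $\xi^j\in H^1(0,T;H_0^1)$ and

$$\xi^j-\varepsilon\xi^j_t=u^j-j^{-q},\qquad\Delta\xi^j=v_t^j,\qquad\xi^j(T)=0.\tag{3.1}$$

### 3.2. A priori estimates

We omit the index $j$ on $v,u,\xi$ in this subsection.

*Harnack inequality.* Let $g=v_t/v$ and $R[g]=g-\varepsilon g_t-\varepsilon g^2$. The equation reads $R[g]=\Delta u/v$. Differentiating in time gives

$$\mathcal N[g]:=\partial_tR[g]-\tfrac1kgR[g]=qv^{q-1}\Delta g+2qv^{-1}\nabla u\cdot\nabla g.\tag{3.2}$$

The function $tg$ is continuous on $\overline Q$ and vanishes on $\partial Q$. Suppose that its minimum is $-\kappa<-2k$. At a minimum point, $-\kappa/t$ touches $g$ from below, so

$$\mathcal N[g]\le\mathcal N[-\kappa/t]=\frac\kappa{t^2}\Big(1-\frac\kappa k\Big)+\frac{\varepsilon\kappa(1+\kappa)}{t^3}\Big(2-\frac\kappa k\Big)<0 .$$

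The right-hand side of (3.2) is nonnegative there, a contradiction.

Next let $g_0=1/(\varepsilon(1-e^{-t/\varepsilon}))$. Then $R[g_0]=0$, $g_0'<0$, and $1/t\le g_0\le1/t+1/\varepsilon$. If $g/g_0$ had maximum $\kappa>1$, it would be attained in $Q$. Since $R[\kappa g_0]=-\varepsilon\kappa(\kappa-1)g_0^2$, at that point

$$\mathcal N[g]\ge\mathcal N[\kappa g_0]=\varepsilon\kappa(\kappa-1)\Big(-2g_0g_0'+\frac\kappa kg_0^3\Big)>0,$$

which again contradicts (3.2). Hence $v^j$ satisfies (2.2).

*Initial behavior.* Let $\delta=\operatorname{dist}(x_0,\operatorname{supp}v_0)>2/j$ and $w=\delta^{-2}(4M|x-x_0|^2+C_1t)$. Suppose that $s=\max(v-w)>1/j$. The maximum is not attained at $t=0$ or on $\partial\Omega$. It is not attained at $t=T$ either, because $v_t(T)=0<w_t$.

At an interior maximum we have $w+s\le M$ and $|\nabla w|^2\le16M\delta^{-2}(w+s)$. Therefore $\mathcal L(w+s)\ge(C_1-C)\delta^{-2}>0$ for large $C_1$. This is impossible for a function touching $v$ from above. Thus

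$$v(x_0,t)\le1/j+Ct\operatorname{dist}(x_0,\operatorname{supp}v_0)^{-2}.\tag{3.3}$$

*Energy.* By (3.1) and integration by parts,

$$\iint_Qu_tv_t=\iint_Q\nabla(u-\phi_j)\cdot\nabla\xi_t=\int_\Omega\nabla\phi_j\cdot\nabla\xi(0)-\frac12\|\nabla\xi(0)\|_{L^2}^2-\varepsilon\iint_Q|\nabla\xi_t|^2 .$$

Consequently

$$\iint_Qv^{q-1}v_t^2+\|\nabla\xi(0)\|_{L^2}^2+\varepsilon\iint_Q|\nabla\xi_t|^2\le C.\tag{3.4}$$

*Continuity.* Fix $t_0>0$. For $t_0/2\le s<s'\le T$, the function $\Delta\int_s^{s'}u\,dt=[v-\varepsilon v_t]_s^{s'}$ is bounded, by (2.2). Hence

$$\Big|\nabla\int_s^{s'}u\,dt\Big|\le C,\qquad -C\le u_t\le C/\varepsilon\quad\text{for }t\ge t_0/2.\tag{3.5}$$

Averaging over $(t-h,t)$ gives $|u(x,t)-u(x',t)|\le C(|x-x'|/h+h/\varepsilon)$ for $t\ge t_0$ and $h\le t_0/2$. Therefore

$$\|u\|_{C^{0,1/2}(\overline\Omega\times[t_0,T])}\le C/\varepsilon.\tag{3.6}$$

### 3.3. Convergence as $j\to\infty$

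By (3.1) and convexity, $v^j$ minimizes $W_\varepsilon(w)-j^{-q}\iint_Qe^{-t/\varepsilon}w$ among trajectories starting from $v_0^j$. Comparison with $v_\varepsilon+v_0^j-v_0$, lower semicontinuity, and uniqueness of the minimizer show that $v^j\rightharpoonup v_\varepsilon$. By (3.6), the convergence is locally uniform on $\overline\Omega\times(0,T]$.

Thus (2.2), (3.1), and (3.3)–(3.6) pass to the limit, and we write $\xi_\varepsilon=\lim\xi^j$. By (2.2), $t^{2k}v_\varepsilon$ is nondecreasing and $v_\varepsilon/(e^{t/\varepsilon}-1)$ is nonincreasing in $t$. This proves Theorem 2.1. ∎

By elliptic regularity, $v_\varepsilon$ is smooth on $D_\varepsilon\times(0,T]$, where $\mathcal Lv_\varepsilon=0$ and $\partial_tv_\varepsilon(T)=0$. We also record that, for $t\geq t_0$ and $\varepsilon\le T/2$,

$$-C\le\Delta\xi_\varepsilon(t)\le\frac C\varepsilon v_\varepsilon(t),\qquad\xi_\varepsilon(T-\varepsilon)\asymp u_\varepsilon(T-\varepsilon)\asymp u_\varepsilon(T),\tag{3.7}$$

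where $\asymp$ means comparability with constants independent of $\varepsilon$.

## 4. Causal limit

### 4.1. Error estimates

To locate the front within $O(\varepsilon)$ we need a first-order error estimate. For the implicit Euler scheme, an analogous estimate is due to Rulla [13].

**Proposition 4.1.** *Let $0<t_0<T$. There are $C$ and $\gamma\in(0,1)$ such that, for small $\varepsilon$,*

$$\int_{t_0}^T\!\!\int_\Omega(u_\varepsilon-u)(v_\varepsilon-v)\le C\varepsilon^2,\tag{4.1}$$

$$|\pi_\varepsilon-\pi|\le\varepsilon^\gamma\quad\text{on }\overline\Omega\times[t_0,T].\tag{4.2}$$

*If $F\subset\overline\Omega\setminus\overline{D(t_0)}$ is compact, then (4.2) also holds on $F\times[0,T]$ for small $\varepsilon$.*

*Proof.* The function $e=v_\varepsilon-\varepsilon\Delta\xi_\varepsilon-v$ satisfies $e_t=\Delta(u_\varepsilon-u)$. By (3.1) and (3.4),

$$\|e(2k\varepsilon)\|_{H^{-1}}\le\varepsilon\|\nabla\xi_\varepsilon(0)\|_{L^2}+\int_0^{2k\varepsilon}\|\nabla(u_\varepsilon-u)\|_{L^2}\,dt\le C\varepsilon .$$

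Write $I=(u_\varepsilon-u)(v_\varepsilon-v)$. For $t>2k\varepsilon$,

$$\frac12\frac d{dt}\|e\|_{H^{-1}}^2+\int_\Omega I=\int_\Omega\varepsilon(u_\varepsilon-u)\partial_tv_\varepsilon .$$

Where $v>4v_\varepsilon$, the lower bound in (2.2) shows that the last integrand is at most $(u-u_\varepsilon)v_\varepsilon\le I/3$. Elsewhere $|u_\varepsilon-u|^2\le Cv_\varepsilon^{q-1}I$, so it is at most $I/3+C\varepsilon^2v_\varepsilon^{q-1}|\partial_tv_\varepsilon|^2$. Now (3.4) gives (4.1).

In particular, $\|u_\varepsilon-u\|_{L^2(\Omega\times(t_0/2,T))}\le C\varepsilon$. Extend $u,u_\varepsilon,\xi_\varepsilon$ by zero outside $\Omega$, and let $\alpha$ be a Hölder exponent of $u$. For $t\ge t_0$ and small $h$, averaging over $B_{h^2}(x)\times(t-h,t)$ and using (3.5) gives

$$u_\varepsilon(x,t)\ge u(x,t)-Ch^\alpha-C\varepsilon h^{-d-1/2}.$$

For the upper bound, first let $t\le T-h\varepsilon$, so that $\vartheta=1-e^{-(T-t)/\varepsilon}\ge h/2$. Since $\xi_\varepsilon\ge0$, the inequality $\Delta\xi_\varepsilon\ge-C$ holds in all of $\mathbb R^d$. Using (3.5), the mean value inequality on $B_r(x)$, and the integral formula for $\xi_\varepsilon$, we get

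$$\vartheta u_\varepsilon(x,t)-C\varepsilon\le\xi_\varepsilon(x,t)\le\vartheta u(x,t)+C\big(r^\alpha+\varepsilon^\alpha+\varepsilon^{1/2}r^{-d/2}\big).$$

By (3.5), passing to $t\in[T-h\varepsilon,T]$ changes $u_\varepsilon$ by at most $Ch$. Take $r=\varepsilon^{1/(2d)}$ and let $h$ be a small power of $\varepsilon$. This proves (4.2).

Finally, on $F\times(0,t_0]$ we have $v=0$, while (3.3) and (2.2) give

$$v_\varepsilon(t)\le C\min\{t,\,t^{-2k}v_\varepsilon(t_0)\}\le Cv_\varepsilon(t_0)^{1/(1+2k)}.$$

It remains to decrease $\gamma$, by a factor independent of $F$. ∎

### 4.2. Two barriers

**Lemma 4.2.** *There is $c_0=c_0(d,q,T)>0$ with the following properties. Let $x_0\in\overline\Omega$, and assume in each case that the spatial projection of $\mathcal K$ does not meet $\operatorname{supp}v_0$.*

*(i) Let $\Lambda\ge1$, $0<h\le1$, $0<t_1\le T+1$, and $\mathcal K=\{(x,t)\in\overline Q:t+\Lambda|x-x_0|^2\le t_1\}$. If $\pi_\varepsilon<c_0h/\Lambda$ on $\mathcal K$, then $v_\varepsilon(x_0,t)\le e^{-(t_1-h-t)/\varepsilon}$ for $t\le\min\{t_1,T\}$.*

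*(ii) Let $\theta>0$, $T_2\ge T+2(k+1)\varepsilon$, and $\mathcal K=\{(x,t)\in\overline Q:|x-x_0|\le\theta(T_2-t)\}$. If $\pi_\varepsilon\le c_0\theta^2(T_2-t)$ on $\mathcal K$, then $x_0\notin D_\varepsilon$.*

*Proof.* By (3.3), $v_\varepsilon$ is continuous on $\mathcal K$ and vanishes there at $t=0$. We construct positive pressures $P_s$, with densities $V_s$, such that $\mathcal LV_s>0$ and $\partial_tP_s>0$. They exceed $\pi_\varepsilon$ on the curved boundary of $\mathcal K$ for all admissible $s>0$, and on all of $\mathcal K$ for some $s$.

As $s$ decreases, a first contact could occur only where $\pi_\varepsilon>0$. It cannot be interior, because $\mathcal LV_s>0$. It cannot lie on $t=T$, because $\partial_tP_s>0=\partial_t\pi_\varepsilon$ there. Hence $\pi_\varepsilon\le P_0$ on $\mathcal K$.

(i) Define $Y(\sigma)>0$ by $Y+k\varepsilon\log Y=\sigma$, and take

$$P_s=\frac{c_0}\Lambda Y(\sigma),\qquad\sigma=t+\Lambda|x-x_0|^2-t_1+h+s,\qquad0\le s\le t_1 .$$

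The ordering requirements hold because $Y(\sigma)\ge h$ for $\sigma\ge h$. Let $\Psi=Y^{k+1}/(k+1)$. Then $Y^k-\varepsilon(Y^k)'=\Psi'$, so $\mathcal LV_s$ is a positive multiple of

$$\Psi''\Big(1-\frac{c_0}\Lambda|\nabla\sigma|^2\Big)-2dc_0\Psi'.$$

On $\mathcal K$ we have $|\nabla\sigma|^2\le4\Lambda(T+1)$ and $\Psi''/\Psi'\ge k/(Y+k\varepsilon)\ge k/(T+2+k)$. Thus $\mathcal LV_s>0$ for small $c_0$. The conclusion follows from $Y^k\le e^{\sigma/\varepsilon}$.

(ii) We use the classical blow-up barrier $P_s=c_0(|x-x_0|^2+s)/(T_2-t)$. The bracket in (2.1) is at least

$$\frac{P_s}{T_2-t}\Big(1-c_0\Big(\frac{2d}k+4\Big)-\frac{(k+1)\varepsilon}{T_2-t}\Big)>0$$

for small $c_0$. Finally, $P_0(x_0,\cdot)=0$. ∎

### 4.3. Proof of Theorem 2.2

By (4.2), compact subsets of $D(T)$ eventually lie in $D_\varepsilon$. If $\operatorname{dist}(x_0,D(T))\ge2r$, Proposition 4.1 allows us to apply Lemma 4.2(ii) with $T_2=T+1$ and $\theta=r/(T+1)$. Thus $x_0\notin D_\varepsilon$ for small $\varepsilon$, uniformly in $x_0$. This proves the Hausdorff convergence.

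Let $x\in D(T)$ and take $s\in[t,T]$ with $s>\tau(x)$. By (2.2) and (4.2),

$$v_\varepsilon(x,t)\ge c\,\frac{e^{t/\varepsilon}-1}{e^{s/\varepsilon}-1},$$

so $\limsup(-\varepsilon\log v_\varepsilon(x,t))\le(\tau(x)-t)_+$.

For $t\ge\tau(x)$ the reverse bound follows from $v_\varepsilon\le M$. Otherwise take $t<t_1<\tau(x)$. By continuity, $\tau>t_1$ near $x$. Hence Lemma 4.2(i) applies with a large fixed $\Lambda$, any $h\in(0,1]$, and small $\varepsilon$. Letting $h\to0$ and $t_1\to\tau(x)$ proves (2.3). ∎

## 5. The logarithmic shift

Throughout this section $\varepsilon$ is small, $L=\log(1/\varepsilon)$, and $\beta=e^{-L^2}$. A quantity is *negligible* if it is $O(\varepsilon^N)$ for every $N$.

By (A2), $\mathcal M\rho=0$ on $\{\rho\ge0\}$. In particular, $\rho_t=|\nabla\rho|^2>0$ on $\{\rho=0\}$. Fix $r_0<1/2$ so small that the following hold where $|x-x_*|\le2r_0$ and $|t-T|\le2r_0$:

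$$|\rho|\le\tfrac14,\qquad\rho_t\ge c,\qquad|\nabla\rho|\ge c,\qquad\rho\asymp t-\tau(x),\qquad|\mathcal M\rho|\le C\rho_- .$$

We may also assume that $\tau$ has Lipschitz constant $C_\tau\ge1$ on $\overline B_{2r_0}(x_*)$, and that this ball lies in $\Omega\setminus\overline{D(T/2)}$. Then (4.2) holds on $\overline B_{2r_0}(x_*)\times[0,T]$. Put $\mathcal U=\overline B_{r_0}(x_*)\times[T-r_0,T]$.

### 5.1. Estimates away from the free boundary

**Lemma 5.1.** *There is $n\ge1$ such that, in $\mathcal U$,*

$$|\pi_\varepsilon-\rho|\le C\varepsilon\rho^{-n}\quad\text{if }\rho\ge\varepsilon^{\gamma/3},\qquad\qquad v_\varepsilon\le\beta\quad\text{if }\rho\le-\varepsilon^{\gamma/3}.$$

*Proof.* Let $\rho_1=\rho(x_1,t_1)\ge\varepsilon^{\gamma/3}$. In a cylinder of size $c\rho_1$ around $(x_1,t_1)$, cut at $t=T$, we have $\pi_\varepsilon\asymp\rho\asymp\rho_1$ by (4.2). There $z=v_\varepsilon-v$ solves

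$$z_t-\varepsilon z_{tt}-\operatorname{div}(A\nabla z+bz)=\varepsilon v_{tt},\qquad z_t(T)=-v_t(T),$$

where $A=qv_\varepsilon^{q-1}$ and $bz=q(v_\varepsilon^{q-1}-v^{q-1})\nabla v$. The quantities $A$, $1/A$, $|b|$, $|v_t|$, $|v_{tt}|$ are at most $C\rho_1^{-C}$. By (4.1), so is $\|z\|_{L^2}/\varepsilon$. Proposition A.1 gives the first estimate.

If $\rho(x_0,t_0)\le-\varepsilon^{\gamma/3}$, then $\tau(x_0)\ge t_0+4h$ with $h=c\varepsilon^{\gamma/3}$. Take $t_1=t_0+2h$ and $\Lambda=C_\tau^2/h$ in Lemma 4.2(i). The set $\mathcal K$ has width $O(\sqrt h)$, and on it

$$\tau(x)\ge\tau(x_0)-h-\Lambda|x-x_0|^2>t .$$

Hence $\pi_\varepsilon\le\varepsilon^\gamma<c_0h/\Lambda$ on $\mathcal K$, and so $v_\varepsilon(x_0,t_0)\le e^{-h/\varepsilon}\le\beta$. ∎

### 5.2. Traveling-wave barriers

Increase $n$ so that $\eta=\varepsilon^{1/(n+8)}$ satisfies $\eta^9\ge\varepsilon^{\gamma/3}$. We shall choose first $\delta\in(0,1/2)$ and then $K\ge1$. In this subsection $c,C$ do not depend on $\delta,K$, although the required smallness of $\varepsilon$ does. Define

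$$s=t-T+r_0^2-|x-x_*|^2,\qquad\mathcal R=\{(x,t)\in\mathcal U:s\ge\eta,\ \rho\le\delta s\},$$

and let $\Sigma$ be the part of $\mathcal R$ where $s=\eta$ or $\rho=\delta s$.

Let $\omega$ be smooth and nondecreasing, with $\omega(r)=1+r$ for $r\ge-1/4$ and $\omega(r)=1/2$ for $r\le-1$. On $\mathcal R$ put

$$y=\eta^2\omega(\rho/\eta^2),\qquad X=\frac y{\delta s}\le2,\qquad\nu=\tfrac12\min\{1,k\},\qquad H=Ks^{-n}(3-X^{1-\nu}).$$

Then $Ks^{-n}\le H\le3Ks^{-n}$, and the space-time derivatives satisfy $|D^iH|\le CHy^{-i}$ for $i\le3$. Since $y\ge\eta^2/2$,

$$\varepsilon H\le3K\eta^8,\qquad\|\varepsilon H\|_{C^3}\le\eta .$$

In analogy with (1.3), define $P=P^\pm\in(0,1)$ by

$$P+E\log P=\sigma,\qquad\sigma=\rho\pm\varepsilon H,\qquad E=k\varepsilon a,\qquad a=\frac{\sigma_t^2}{|\nabla\sigma|^2}.\tag{5.1}$$

Here $a\asymp1$, $\|a\|_{C^2}\le C$, and $P>\sigma$. Let $V=V^\pm$ be the corresponding densities, and set $W^\pm=V^\pm\pm\beta$.

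**Lemma 5.2.** *For suitable $\delta$ and $K$, the following hold.*

*(i) $\pm\mathcal LW^\pm\ge-C\beta\varepsilon^{-2}$ in $\mathcal R\cap\{W^\pm>0\}$.*

*(ii) $|V_t|\le CV/(P+\varepsilon)$ in $\mathcal R$, and $V_t>0$ where $V\ge\beta$.*

*(iii) $W^-<v_\varepsilon<W^+$ on $\Sigma$.*

*Proof. Step 1: the residual.* Write $\ell=\log P$, $\lambda=1+|\ell|$, $Z=P+E$, and $\vartheta=P/Z$. By (5.1), $\varepsilon\lambda\le C$. For a coordinate derivative $\partial$, let $S_\partial=\partial\sigma-\ell\,\partial E=\partial\sigma+O(\varepsilon\lambda)$. Differentiating (5.1) gives

$$Z\,\partial\ell=S_\partial,\qquad Z\,\partial^2\ell=\partial^2\sigma-\ell\,\partial^2E-\frac{2S_\partial\,\partial E+\vartheta S_\partial^2}Z.\tag{5.2}$$

Where $V\ge\beta$ we have $\lambda\le CL^2$, so (ii) follows. We also obtain $|\nabla V|\le CV/\varepsilon$ and $|\Delta V|\le CV/\varepsilon^2$.

Formula (2.1) can be written as

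$$\frac{\mathcal LV}{kV}=\ell_t-\varepsilon(\ell_{tt}+k\ell_t^2)-\frac Pk\big(\Delta\ell+(k+1)|\nabla\ell|^2\big).$$

Insert (5.2), and use $\varepsilon/Z=(1-\vartheta)/(ka)$ and $P=\sigma+O(\varepsilon\lambda)$. This gives

$$\frac{Z\mathcal LV}{kV}=\sigma_t-\frac\sigma k\Delta\sigma-\frac{(1-\vartheta)(k-\vartheta)}k\,\frac{\sigma_t^2}a-\frac{\vartheta(k+1-\vartheta)}k|\nabla\sigma|^2+O(\varepsilon\lambda).$$

The two coefficients involving $\vartheta$ add up to one. By the choice of $a$, the right-hand side is therefore $\mathcal M\sigma+O(\varepsilon\lambda)$. In particular, $|\mathcal LV|\le CV/\varepsilon$.

Let $\mathcal AH=H_t-\frac\rho k\Delta H-2\nabla\rho\cdot\nabla H$. Expand $\mathcal M\sigma$, noting that

$$|\mathcal M\rho|\le C\rho_-\le C\varepsilon(H+\lambda),\qquad\varepsilon^2\big(H|\Delta H|+|\nabla H|^2\big)\le CK\eta^4\varepsilon H .$$

We arrive at

$$\pm\frac{Z\mathcal LV}{\varepsilon kV}\ge\mathcal AH-C(H+\lambda).\tag{5.3}$$

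*Step 2: the sign.* Consider a point where $V\ge\beta$. There $\rho\ge-3K\eta^8-C\varepsilon L^2>-\eta^2/4$, so $y=\rho+\eta^2$ and $|\rho|\le y$. Moreover, $\lambda\le Cy^{-\nu}$. Indeed, $P\ge y/4$ if $\rho\ge\eta^2$, and otherwise $L^2\le y^{-\nu}$.

Since $\nu/k\le1/2$ and $|\mathcal M\rho|\le C\eta^2$,

$$\mathcal A(y^{1-\nu})=(1-\nu)y^{-\nu}\Big(\mathcal M\rho-|\nabla\rho|^2+\frac{\nu\rho}{ky}|\nabla\rho|^2\Big)\le-cy^{-\nu}.$$

The terms of $\mathcal AH$ in which a derivative falls on $s$ are $O(Ks^{-n-1})$, because $|\rho|\le y\le s$ and $X\le2$. So the right-hand side of (5.3) is at least

$$Ks^{-n-1}\big(c\delta^{-1}X^{-\nu}-C\big)-Cy^{-\nu}.$$

Fix $\delta$ so small that the bracket is at least $X^{-\nu}$. As $s^{-n-1}X^{-\nu}\ge\delta^\nu y^{-\nu}$, the whole expression is positive for large $K$. Hence $\pm\mathcal LV^\pm\ge-C\beta/\varepsilon$ throughout $\mathcal R$.

To pass to $W^\pm$, use $\Delta w^q=qw^{q-1}\Delta w+q(q-1)w^{q-2}|\nabla w|^2$ and the bounds on $\nabla V$ and $\Delta V$. Replacing $V^\pm$ by $W^\pm>0$ changes the first term by $O(\beta\varepsilon^{-2})$. The same is true of the second term if $q\ge2$, and its change has the favorable sign if $q<2$. This proves (i).

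*Step 3: boundary values.* On $\{\rho=\delta s\}$, Lemma 5.1 and $P\ge\rho/2$ give

$$|\pi_\varepsilon-\rho|+E|\ell|\le C\delta^{-n}\varepsilon s^{-n}.$$

For large $K$ this is less than $\varepsilon H$, so $P^-<\pi_\varepsilon<P^+$.

On $\{s=\eta\}$ we have $\varepsilon H\ge\eta^8$ and $|\pi_\varepsilon-\rho_+|\le\eta^9$. If $\rho\ge-\eta^9$, then $P^+\ge\rho+\eta^8>\pi_\varepsilon$. Otherwise $v_\varepsilon\le\beta<W^+$ by Lemma 5.1. Similarly, if $V^-\ge\beta$, then $P^-\le\rho-\eta^8+C\varepsilon L^2<\pi_\varepsilon$. Otherwise $W^-<0$. ∎

### 5.3. Comparison

Fix $\delta,K$ as in Lemma 5.2, and fix a sign. Let $z=(\pm(v^j-W^\pm))_+$ in $\mathcal R$, extended by zero. For large $j$, it vanishes near $\Sigma$ by (iii).

Apply Kato's inequality in $t$ to the difference of the densities, and in $x$ to the difference of their $q$th powers. By (i), in the sense of distributions,

$$z_t-\varepsilon z_{tt}-\Delta(mz)\le C\beta\varepsilon^{-2},$$

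where $m\ge0$ is the difference quotient of the $q$th powers. For the lower sign, $m\le P^-/k$.

Let $0\le\chi\le1$ be smooth and $N(t)=\int\chi z\,dx$. With $\beta_1=C\beta\varepsilon^{-2}$, and since $v^j_t(T)=0$,

$$N'-\varepsilon N''\le\int mz\,\Delta\chi+\beta_1,\qquad N'(T-)\le J_\chi:=\int_{\mathcal R\cap\{t=T\}}\chi\,(\mp V_t^\pm)_+ .\tag{5.4}$$

Also $N(0)=0$. For $\chi=1$, integration of (5.4) gives

$$\int z(t)\,dx\le T\beta_1+\varepsilon J_1e^{-(T-t)/\varepsilon}.\tag{5.5}$$

By (ii), $\varepsilon J_1\le C\beta$ for the upper sign and $\varepsilon J_1\le C$ for the lower sign.

Choose $r_1>0$, independent of $\varepsilon$, with $\overline B_{2r_1}(x_*)\times[T-r_1,T]\subset\mathcal R\cap\{s\ge r_0^2/2\}$. Put $\mathcal Z=\overline B_{r_1}(x_*)\times[T-r_1,T]$. Let $j\to\infty$ in (5.5). By (3.6), a negligible integral yields a negligible pointwise bound, so

$$(v_\varepsilon-V^+)_+\ \text{ is negligible, uniformly on }\mathcal Z.\tag{5.6}$$

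Now set $\tilde\rho(x,t)=\rho(x,t+k\varepsilon L)$. In $\mathcal Z$ we have $H\le C$ and $a=\rho_t+O(|\rho|+\eta)$. Hence

$$P+E\log(P/\varepsilon)=\sigma+k\varepsilon aL=\tilde\rho+O(\varepsilon+\varepsilon L|\tilde\rho|).\tag{5.7}$$

This identity is the source of the shift. The left-hand side is at most $CP$, and it is at least $P$ when $P\ge\varepsilon$. Therefore

$$c\tilde\rho-C\varepsilon\le P^\pm\le C(\tilde\rho_++\varepsilon)\quad\text{in }\mathcal Z.\tag{5.8}$$

### 5.4. Proof of Theorem 2.3

Let $B=B_{r_1/2}(x_*)$ and $x_0\in B$.

*The outer inclusion.* Suppose that $\tau(x_0)\ge T_\varepsilon+R\varepsilon$, where $R$ is a large constant. We use Lemma 4.2(ii) with

$$T_2=T+R\varepsilon,\qquad\theta=\min\Big\{\frac1{2C_\tau},\frac{r_1}{2(T+1)}\Big\}.$$

The cone $\mathcal K$ lies over $\overline B_{r_1}(x_*)$, and on it $\tau(x)\ge t+k\varepsilon L$.

For $t\ge T-r_1$ this means $\tilde\rho\le0$. So (5.6) and (5.8) give $\pi_\varepsilon\le C\varepsilon\le c_0\theta^2(T_2-t)$ if $R$ is large. For $t\le T-r_1$, (4.2) gives $\pi_\varepsilon\le\varepsilon^\gamma\le c_0\theta^2(T_2-t)$. Hence $x_0\notin D_\varepsilon$.

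*The inner inclusion.* Since $\tilde\rho(x_0,T)\asymp T_\varepsilon-\tau(x_0)$, it suffices to find a constant $R_0$ such that $x_0\in D_\varepsilon$ whenever

$$\mu:=\tilde\rho(x_0,T)=R\varepsilon\quad\text{with }R\ge R_0 .$$

Put $r=\sqrt{\varepsilon\mu}=\mu/\sqrt R$ and $h=\varepsilon L^2$. We use (5.4) with the lower sign and

$$\chi=\Big(1+\frac{|x-x_0|^2}{A^2r^2}\Big)^{-i},\qquad 2i\ge d+k+2 .$$

For $t\ge T-h$ we have $P^-\le C(\mu+|x-x_0|)$ in $\mathcal R$. This follows from (5.8) in $\mathcal Z$ and from $P^-<1$ outside. Since $r\ge\varepsilon$, a large fixed $A$ gives

$$m|\Delta\chi|\le C\chi\,\frac{\mu+|x-x_0|}{A^2r^2+|x-x_0|^2}\le\frac\chi{4\varepsilon}.$$

By (5.4), the function

$$e^{(T-t)/(2\varepsilon)}N(t)+\frac{\beta_1e^{L^2/2}}{2\varepsilon}(T-t)^2$$

is then convex on $[T-h,T]$. Its value at $T-h$ is negligible, by (5.5). If its value at $T$ is larger, then its left derivative there is positive, which forces $N(T)\le2\varepsilon J_\chi$. In either case $N(T)\le2\varepsilon J_\chi$ up to a negligible error.

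On $B_{c\mu}(x_0)$ we have $P^-(T)\asymp\mu$ if $R_0$ is large. By Lemma 5.2(ii),

$$\varepsilon J_\chi\le\frac{C\mu^kr^d}R+C\int_{|x-x_0|\ge c\mu}\chi\,|x-x_0|^k\,dx\le\frac{C\mu^kr^d}R .$$

Negligible errors can be absorbed in this bound, since $\mu,r\ge\varepsilon$ and $R\le C/\varepsilon$. Letting $j\to\infty$, we obtain for $0<\kappa<1$

$$\frac1{|B_{\kappa r}|}\int_{B_{\kappa r}(x_0)}v_\varepsilon(T)\,dx\ge\Big(c-\frac C{\kappa^dR}\Big)\mu^k.\tag{5.9}$$

Suppose that $x_0\notin D_\varepsilon$. Then $\Xi=\xi_\varepsilon(T-\varepsilon)$ vanishes at $x_0$, and $\Delta\Xi\le C\varepsilon^{-1}\Xi^{1/q}$ by (3.7). Let $G$ be the supremum of the averages of $\Xi$ over balls centered at $x_0$ of radius at most $\kappa r$. The mean value formula and Jensen's inequality give

$$G\le C\varepsilon^{-1}(\kappa r)^2G^{1/q},\qquad\text{that is,}\qquad G^{1/q}\le C\kappa^{2k}\mu^k .$$

By (3.7) and Jensen's inequality again, the left-hand side of (5.9) is at most $C\kappa^{2k}\mu^k$. Choosing first $\kappa$ small and then $R_0$ large gives a contradiction. ∎

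## 6. Applications

**Corollary 6.1 (global shift).** *Assume (A1), that $\overline{D(T)}\subset\Omega$, and that (A2) holds at each point of $\partial D(T)$. Then, for small $\varepsilon$,*

$$D(T_\varepsilon-C\varepsilon)\subset D_\varepsilon\subset D(T_\varepsilon+C\varepsilon).$$

*Proof.* Cover $\partial D(T)$ by finitely many balls from Theorem 2.3. Outside these balls, use Theorem 2.2 and the finite speed of propagation of $v$. ∎

Kienzler, Koch, and Vázquez [8, Theorem 2] prove the following for the Cauchy problem in $\mathbb R^d$ with bounded, nonnegative, compactly supported data. After some time $T_r$, the free boundary is smooth, and the pressure is smooth up to it with nonvanishing gradient. Hence Corollary 6.1 applies to every compactly supported $v_0$ satisfying (A1), provided that $T>T_r$ and $\Omega$ contains the support of the Cauchy solution at time $T$.

**Corollary 6.2 (pressure on the true front).** *Assume (A1)–(A2). If $x$ is close to $x_*$ and $\tau(x)<T$, then*

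$$\lim_{\varepsilon\to0}\frac{\pi_\varepsilon(x,\tau(x))}{\varepsilon\log(1/\varepsilon)}=\frac{|\nabla\rho(x,\tau(x))|^2}{q-1}.$$

*Proof.* At a fixed time $t<T$, the right-hand side of (5.5) is negligible for both signs. So $V^-\le v_\varepsilon\le V^+$ at $(x,\tau(x))$, up to negligible errors. At this point $\sigma=O(\varepsilon)$ and $a\to|\nabla\rho|^2$. The first equality in (5.7) gives $P^\pm=(1+o(1))k\varepsilon aL$. ∎

The proofs use the linearity of $\Delta$ and the homogeneity of $v^q$. They do not cover the $m$-Laplacian, the Stefan problem, or the forcing terms allowed in [1]. At singular points of the final free boundary we obtain convergence, but no expansion.

## Appendix A

Estimates of De Giorgi type that are uniform under elliptic regularization appear in Audrito [3]. We need the following version, which reaches the final time.

**Proposition A.1.** *Let $K\ge2$, $1/K\le r\le1$, $t_1\le T$, and $G=B_r(x_1)\times(t_1-r,\min\{t_1+r,T\}]$. Suppose that $z\in C^2(G)$ solves*

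$$z_t-\varepsilon z_{tt}-\operatorname{div}(A\nabla z+bz)=f,$$

*where $1/K\le A\le K$, $|b|\le K$, and $|f|\le\varepsilon K$. Suppose also that $|z_t|\le K$ on $G\cap\{t=T\}$. Then, with $C=C(d)$,*

$$|z(x_1,t_1)|\le CK^C\big(\|z\|_{L^2(G)}+\varepsilon\big).$$

*Proof.* Put $y=\pm z-\varepsilon Ke^{(t-T)/\varepsilon}$. The subtracted function is annihilated by $\partial_t-\varepsilon\partial_t^2$, and $y_t(T)\le0$. For $l\ge\varepsilon K$ let $w=(y-l)_+$. On $\{w>0\}$ we have $|z|\le w+2l$ and $|f|\le l$.

Let $0\le\zeta\le1$ be a cutoff vanishing near $\partial G\setminus\{t=T\}$. Test the equation with $w\zeta^2\phi$, where $\phi(t)=\min\{1,e^{-(t-t')/\varepsilon}\}$. The boundary term at $T$ has the favorable sign, and $\phi+\varepsilon\phi'=\mathbf 1_{\{t<t'\}}$. So the time derivatives contribute at least

$$\frac12\int w^2\zeta^2(t')\,dx-\iint w^2\big(|\zeta\zeta_t|+\varepsilon\zeta_t^2\big).$$

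Estimate the spatial terms by Young's inequality and vary $t'$. This gives

$$\sup_t\int w^2\zeta^2+\iint|\nabla(w\zeta)|^2\le CK^C\big(1+\|D\zeta\|_\infty^2\big)\iint_{\{w>0\}\cap\operatorname{supp}\zeta}(w^2+l^2).$$

This is the usual parabolic level-set inequality, with no dependence on $\varepsilon$. De Giorgi's iteration [9, Chapter II] yields $y(x_1,t_1)\le CK^C(\|y_+\|_{L^2(G)}+\varepsilon)$. Taking both signs completes the proof. ∎
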